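# Edge Multiplicity Thresholds for Identifying Exchangeable Hyperedge Models from Subgraph Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored subgraph frequencies were recently proposed for inference under exchangeable hyperedge models, with attention restricted to simple subgraphs, in which each edge carries one color. We ask how many colors an edge must be allowed to carry before these frequencies determine the model up to a relabeling of its vertices. For models on $n$ vertices with hyperedge sizes between $2$ and $s$, the answer is $\Theta(n^{s-2})$ for every fixed $s\ge4$, and it lies between $cn$ and $Cn\log^2 n$ for $s=3$. It is superpolynomial when there is no upper limit on size, and it is unbounded even for $s=2$. We also construct a continuum of 3-uniform power-law models under which every finite collection of simple frequencies has the same mean and the same limiting normal distribution. The number of distinct hyperedges nevertheless separates these models consistently.

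## 1 Introduction

Many networks are recorded one interaction at a time: an article lists its authors, and a receipt lists the items purchased together. Edge exchangeable models (Crane and Dempsey (2018), Cai, Campbell, and Broderick (2016), Janson (2018)) treat such interactions as the sampled units. The object of inference is then a probability distribution on finite sets of vertices.

Bhattacharya, Chakraborty, and Lunde (2025), henceforth BCL, developed subgraph statistics for this setting. They give each hyperedge its own color and count edge-colored patterns. They prove a joint central limit theorem for the resulting frequencies and use it to compare collaboration networks. Their definitions allow an edge of a pattern to carry several colors, but for interpretability they work with simple patterns.

The natural way to make such comparisons more powerful is to add patterns. For graphons, this strategy is eventually complete. Densities of simple subgraphs determine a graphon up to weak isomorphism, so multigraphs contribute no further information (Borgs, Chayes, and Lovász (2010)). Bickel, Chen, and Levina (2011) base a method of moments on these densities. Bounding the size of the patterns can destroy identifiability, as Dharmawan and Chin (2026) show for latent structure block models. We consider patterns of every size and ask whether completeness survives when hyperedges are sampled.

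The closest earlier work is in invariant theory, since a colored subgraph frequency is a polynomial in the model that is unchanged by relabeling. Thiéry (2000) showed that the polynomials indexed by simple graphs do not generate the invariant ring of weighted graphs on $n\ge5$ vertices. Failure to generate does not by itself imply failure to separate. Hordan, Derksen, Petrache, and Dym (2026) showed that the total degree needed to separate weighted graphs is at least of order $n^2$ and at most of order $n^3$. For hyperedges of size at most $s$, the general bound for permutation groups (Garsia and Stanton (1984)) gives degree $O(n^{2s})$. These degree bounds concern the total number of colors. We know of no earlier determination of how many colors must share an edge.

### 1.1 Our Contributions

We first show that simple patterns are incomplete, even for 3-uniform models on ten vertices. More generally, identifying all models on $n$ vertices with hyperedge sizes between $2$ and a fixed $s\ge3$ requires edge multiplicity of order at least $n^{s-2}$.

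Our main technical result is a matching upper bound. It is sharp up to a constant for every fixed $s\ge4$, and up to a factor $\log^2 n$ for $s=3$. The difficulty is that the colors of a separating pattern must be spread almost evenly over the vertex pairs. We achieve this with an adaptive interpolation scheme, which we analyze through entropy.

We then turn to the consequences for inference. We give a family of infinite-vertex power-law models on which the limit in the central limit theorem of BCL never changes, whichever simple patterns are chosen. One of their without-multiplicity statistics does distinguish these models. Finally, we show that no fixed multiplicity suffices even when every interaction is a pair.

## 2 Problem Setup and Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are natural.

### 2.1 Exchangeable Hyperedge Models

A *model* is a probability distribution $P$ on the finite subsets of a countable vertex set, and the data are $h_1,\dots,h_m\overset{\text{iid}}{\sim}P$. We assume throughout that $|h|\ge2$, since smaller hyperedges produce no edges. Two models are *isomorphic* if a bijection of the vertices carries one to the other.

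Let $\mathcal M(n,s)$ denote the models on $[n]$ with $2\le|h|\le s$. For a vertex set $A$, put $p_A=P(h\supseteq A)$. By Möbius inversion, the vector $(p_A)_{2\le|A|\le s}$ determines a model in $\mathcal M(n,s)$.

### 2.2 Subgraph Frequencies

#### 2.2.1 Colored Subgraph Frequencies

A *colored subgraph* $H$ with $r$ colors is a list $E_1,\dots,E_r$ of nonempty finite edge sets. Let $A_c$ be the set of endpoints of the edges in $E_c$. The vertex set of $H$ is $\bigcup_cA_c$. The *multiplicity* of $H$ is the largest number of the sets $E_c$ that contain a common edge. We call $H$ *simple* if its multiplicity is one.

Let $C(h_1,\dots,h_r;H)$ count the copies of $H$ in which the $r$ colors are supplied by the $r$ hyperedges, one each. The frequency $T(H)$ of BCL is the U-statistic with this kernel. Its mean is

$$
\theta_P(H)=\frac{r!}{\operatorname{aut}(H)}\sum_{\psi}\prod_{c=1}^r p_{\psi(A_c)}. \tag{2.1}
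$$

Here $\psi$ ranges over injections from the vertices of $H$ to those of the model. The constant $\operatorname{aut}(H)$ counts the pairs of vertex and color permutations that preserve $H$.

**Definition 2.1.** The *identification threshold* $\mu^*(n,s)$ is the least integer $\mu\ge1$ with the following property: if $P,Q\in\mathcal M(n,s)$ satisfy $\theta_P(H)=\theta_Q(H)$ for every $H$ of multiplicity at most $\mu$, then $P$ and $Q$ are isomorphic.

Thus simple patterns identify $\mathcal M(n,s)$ exactly when $\mu^*(n,s)=1$.

#### 2.2.2 Colorless and Without Multiplicity Statistics

The colorless frequencies of BCL are linear combinations of simple colored frequencies, with coefficients that do not depend on $P$. They therefore need no separate treatment.

The binarized graph $\bar G_m$ joins two vertices when some sampled hyperedge contains both. We write $\widetilde T_3^{(m)}$ for the number of distinct hyperedges of size three in the sample.

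## 3 Identification from Subgraph Frequencies

Section 3.1 bounds the identification threshold. Section 3.2 treats infinite-vertex models and two-sample tests, and Section 3.3 treats pairwise interactions. All proofs appear in the Supplement.

### 3.1 Finite Vertex Sets

Let $s\ge2$, let $n_1,\dots,n_s\ge2$ be pairwise coprime, and put $N=n_1\cdots n_s$. Take disjoint vertex classes $\mathbb Z_{n_1},\dots,\mathbb Z_{n_s}$. Define a model whose hyperedges contain one vertex from each class by

$$
P_\phi(\{a_1,\dots,a_s\})=\frac1N\left\{1+\cos\left(\phi+2\pi\sum_{i=1}^s\frac{a_i}{n_i}\right)\right\}. \tag{3.1}
$$

**Theorem 3.1 (Lower Bound).** *The models $P_\phi$, $0\le\phi\le\pi/N$, are pairwise non-isomorphic. However, $\theta_{P_\phi}(H)$ does not depend on $\phi$ whenever the multiplicity $\mu$ of $H$ satisfies*

$$
\mu\sum_{i<j}n_in_j<\lceil s/2\rceil N. \tag{3.2}
$$

*Consequently, as $n\to\infty$,*

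$$
\mu^*(n,s)\ge\big(s^{1-s}-o(1)\big)\,n^{s-2}\quad\text{for fixed } s\ge3,
$$

*and*

$$
\mu^*(n,n)\ge\exp\left\{(1-o(1))\sqrt{n\log n}\right\}.
$$

**Example 3.1.** For class sizes $(2,3,5)$, condition (3.2) reads $31\mu<60$. Hence a continuum of non-isomorphic 3-uniform models on ten vertices share all of their simple colored and colorless frequencies.

The use of a group element of large order to force invariants of high degree is classical; see Schmid (1991). In (3.1), the phase is also absent from every marginal of order below $s$. A pattern can therefore detect it only if at least $N$ of its colors each span a whole hyperedge, and there are too few vertex pairs to hold them.

The next result shows that no construction can do substantially better for fixed $s\ge3$.

**Theorem 3.2 (Upper Bound).** *There is an absolute constant $C$ such that*

$$
\mu^*(n,s)\le Cs^4n^{s-2}\quad(4\le s\le n),\qquad \mu^*(n,3)\le Cn\log^2n\quad(n\ge3).
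$$

*In particular, $\mu^*(n,s)=\Theta(n^{s-2})$ for every fixed $s\ge4$.*

**Remark 3.1.** Separating the family (3.1) can require order $n^s$ colors, and there are only $\binom n2$ vertex pairs. Theorem 3.2 says that, for fixed $s\ge4$ and any two non-isomorphic models, some separating pattern loads no pair by more than a constant times the resulting average.

We now outline the proof of Theorem 3.2. Let $Z$ consist of all relabelings of two non-isomorphic models. If their frequencies agree up to multiplicity $2\mu$, then the polynomials of multiplicity $\mu$ span a space of functions on $Z$ of dimension at most $|Z|/2$. We contradict this by identifying a random point of $Z$ through two kinds of questions:

(a) *Equality questions* test whether one coordinate takes a likely value. A supermartingale shows that the negative answers rarely concentrate on any set of vertices.

(b) *Star questions* reveal the multiset of values on the one-vertex extensions of a vertex set. Their cost is shared by all coordinates that are still unknown. An entropy potential shows that expensive star questions are also informative.

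The answers yield linearly independent polynomials, one for each point of $Z$, and most of them have multiplicity at most $\mu$. The link between guessing games and interpolation goes back to Cerlienco and Mureddu (1995) and Felszeghy, Ráth, and Rónyai (2006). Measuring progress by a sum of conditional entropies is familiar from correlation rounding (Raghavendra and Tan (2012)).

### 3.2 Countably Infinite Vertex Sets

BCL argue that infinite-vertex models are better suited to heavy-tailed degrees. The obstruction persists for such models, and it extends to the asymptotic covariances.

Fix $\alpha>2$ and put $w_b=b^{-\alpha}/\zeta(\alpha)$ for $b\ge1$. Take disjoint blocks of twelve vertices, each carrying a copy of (3.1) with class sizes $(3,4,5)$. Under the model $P_\phi^{(\alpha)}$, we select block $b$ with probability $w_b$ and draw a hyperedge from its copy of $P_\phi$. The ordered vertex probabilities satisfy $p_{(j)}=\Theta(j^{-\alpha})$.

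**Theorem 3.3 (A Family with Identical Normal Limits).** *Let $\alpha>2$ and $0\le\phi\le\pi/60$. The following hold under $P^{(\alpha)}_\phi$.*

*(a) For every finite vector $T$ of simple colored frequencies,*

$$
\sqrt m\,(T-\theta)\xrightarrow{d}\mathcal N(0,\Sigma),
$$

*where neither $\theta=\mathbb ET$ nor $\Sigma$ depends on $\phi$.*

*(b) There is a continuous, strictly increasing function $\Lambda_\alpha$ on $[0,\pi/60]$ such that*

$$
m^{-1/\alpha}\,\widetilde T_3^{(m)}\xrightarrow{P}\Lambda_\alpha(\phi).
$$

**Remark 3.2.** Suppose that $\Sigma$ is nonsingular and consistently estimated. By part (a), a two-sample Wald test of $P^{(\alpha)}_\phi$ against $P^{(\alpha)}_{\phi'}$ has limiting power equal to its level, however large the fixed collection of simple patterns. Nonsingular choices exist. For example, the Hájek projection of the two-colored two-star is a nonconstant affine function of $w_b$. By part (b), counting distinct hyperedges gives a consistent test between the same two models when $\phi\ne\phi'$.

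### 3.3 Pairwise Interactions

For $s=2$, the family (3.1) gives no useful bound. A different construction applies, and it also defeats every label-free statistic of the binarized graph.

**Proposition 3.4.** *For every $k\ge3$, there are two non-isomorphic models in $\mathcal M(k!/2+k+1,\,2)$ such that:*

*(a) their frequencies $\theta(H)$ agree for every $H$ of multiplicity at most $k-2$;*

*(b) for every $m$, the isomorphism class of $\bar G_m$ has the same distribution under both.*

*Consequently, $\mu^*(n,2)\ge(1-o(1))\log n/\log\log n$.*

The proof uses the classical fact that low-degree polynomials cannot tell the alternating group from the symmetric group. Maron, Fetaya, Segol, and Lipman (2019) use the same fact in their study of invariant networks.

## 4 Discussion

Enlarging the collection of simple patterns cannot make normal-theory comparisons consistent against every alternative. For hyperedge sizes up to a fixed $s\ge4$, frequencies become complete when the permitted multiplicity reaches order $n^{s-2}$, and not before.

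These results concern exact identification and do not give sample complexities. The lower bounds rely on exact symmetries, and the models in Theorem 3.1 lie within total variation distance $\pi/(2N)$ of one another.

Three cases remain unsettled. For $s=3$, we do not know whether the logarithmic factors are needed. For $s=2$, our bounds are of order $\log n/\log\log n$ and $n\log^2n$. For unrestricted sizes, we have no upper bound that matches Theorem 3.1.

# Supplement

Section A proves Theorems 3.1 and 3.2. Section B proves Theorem 3.3, and Section C proves Proposition 3.4.

## A Proofs for Section 3.1

**Proof of Theorem 3.1.** By the Chinese remainder theorem, $\sum_ia_i/n_i$ takes each value $j/N$ modulo one exactly once. Hence (3.1) defines a probability distribution.

Let $\mathsf C_N$ be the Chebyshev polynomial, so that $\mathsf C_N(\cos u)=\cos Nu$. Then

$$
\prod_{j=0}^{N-1}\{y-\cos(\phi+2\pi j/N)\}=2^{1-N}\{\mathsf C_N(y)-\cos N\phi\}. \tag{A.1}
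$$

Indeed, for generic $\phi$ both sides are monic with the same $N$ distinct roots, and the remaining cases follow by continuity. The multiset of hyperedge probabilities therefore determines $\cos N\phi$, which determines $\phi\in[0,\pi/N]$. This proves the first claim.

Now consider a term of (2.1) that is not identically zero in $\phi$. Each set $\psi(A_c)$ has at most one vertex in each class. If it misses a class, summing over that class removes the cosine, so $p_{\psi(A_c)}$ is free of $\phi$. The term is thus a trigonometric polynomial in $\phi$ whose degree is at most the number of colors with $|A_c|=s$.

Each such color has at least $\lceil s/2\rceil$ edges. These edges map to the $\sum_{i<j}n_in_j$ pairs that join different classes, and each pair is used at most $\mu$ times. By (3.2), there are fewer than $N$ such colors.

Cyclic shifts within the classes carry $P_\phi$ to $P_{\phi+2\pi/N}$. Hence $\theta_{P_\phi}(H)$ has period $2\pi/N$. A trigonometric polynomial with this period and degree less than $N$ is constant.

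If $\sum_in_i\le n$, then $\sum_{i<j}n_in_j\le n^2/2$, and so $\mu^*(n,s)\ge sN/n^2$. For fixed $s$, the prime number theorem supplies $s$ distinct primes, each at most $n/s$ and asymptotic to $n/s$. This gives the first bound. The largest product of pairwise coprime positive integers with sum at most $n$ is $\exp\{(1+o(1))\sqrt{n\log n}\}$ (Landau (1903)). This gives the second. ∎

Before proving Theorem 3.2, we introduce some notation and two lemmas. Fix $3\le s\le n$, and let

$$
\mathcal E=\{A\subseteq[n]:2\le|A|\le s\}.
$$

Let $\mathcal A$ be a finite multiset of members of $\mathcal E$. A *covering* of $\mathcal A$ assigns to each member $A$ a graph on $A$ with no isolated vertex. The *load* $\ell(\mathcal A)$ is the minimum, over coverings, of the largest number of assigned graphs that share an edge. Load is monotone and subadditive in $\mathcal A$. A pair lies in at most $n^{s-2}$ members of $\mathcal E$, so $\ell(\mathcal E)\le n^{s-2}$.

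Let $\mathcal W_\mu$ be the span of the monomials $\prod_{A\in\mathcal A}z_A$ with $\ell(\mathcal A)\le\mu$, including the constant monomial. Then $\mathcal W_\mu\mathcal W_{\mu'}\subseteq\mathcal W_{\mu+\mu'}$.

**Lemma A.1.** *Suppose that, for every $w\in[n]$ and every nonempty $U\subseteq[n]\setminus\{w\}$, at most $b|U|$ members of $\mathcal A$ satisfy $w\in A\subseteq U\cup\{w\}$. Then $\ell(\mathcal A)\le2sb$.*

*Proof.* Fix $w$ and start with $U=[n]\setminus\{w\}$. By averaging, some $a\in U$ lies in at most $sb$ of the members with $w\in A\subseteq U\cup\{w\}$. Give each of those members the edge $\{w,a\}$, delete $a$ from $U$, and repeat. Every member containing $w$ eventually receives an edge at $w$.

Doing this for all $w$ produces a covering. A pair is used at most $sb$ times on behalf of each of its endpoints. ∎

Next, consider a deterministic adaptive procedure that identifies an unknown point of a finite set $Z\subset\mathbb R^{\mathcal E}$. Each question splits the current set $X$ of candidates into ordered nonempty parts $X_1,\dots,X_k$. A *certificate* for answer $i$ is a polynomial that is nowhere zero on $X_i$ and vanishes on every $X_j$ with $j<i$.

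**Lemma A.2.** *Suppose that every answer has a certificate. Let $f_z$ be the product of the certificates of the answers received when the unknown point is $z$. Then the functions $f_z$, $z\in Z$, are linearly independent on $Z$.*

*Proof.* Order $Z$ lexicographically by answer sequences. We have $f_z(z)\ne0$. If $z'$ precedes $z$, the first question that separates them contributes a factor of $f_z$ that vanishes at $z'$. The evaluation matrix is therefore triangular with nonzero diagonal. ∎

**Proof of Theorem 3.2.** Put $\lambda=\log(2n)$, fix $0<\eta\le\lambda$, and define

$$
L=2ne^{\eta},\qquad \mu=\left\lceil16sL\log n+64s^4n^{s-2}(\lambda/\eta)^2\right\rceil. \tag{A.2}
$$

We show that $\mu^*(n,s)\le2\mu$. For $s=3$, the theorem follows by taking $\eta=1$. For $s\ge4$, it follows by taking $\eta=\lambda/2$, since then $L\log n=(2n)^{3/2}\log n\le3n^2$.

Suppose, for a contradiction, that $P_1,P_2\in\mathcal M(n,s)$ are non-isomorphic and have the same frequencies up to multiplicity $2\mu$.

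*Step 1: A dimension bound.* Let $x^{(i)}\in\mathbb R^{\mathcal E}$ be the vector $(p_A)$ of $P_i$, and let $Z_i$ be its orbit under permutations of $[n]$. The two orbits are disjoint. Put $Z=Z_1\cup Z_2$.

An optimal covering of a nonempty multiset $\mathcal A$ is a colored subgraph $H$ of multiplicity $\ell(\mathcal A)$. By (2.1), the average of $\prod_{A\in\mathcal A}z_A$ over $Z_i$ equals $\theta_{P_i}(H)$ times a constant that does not depend on $i$. Thus every polynomial in $\mathcal W_{2\mu}$ has the same average on $Z_1$ and $Z_2$.

Applying this to $f^2$ with $f\in\mathcal W_\mu$, we see that $f$ vanishes on $Z_1$ if and only if it vanishes on $Z_2$. Consequently,

$$
\dim\big(\mathcal W_\mu|_Z\big)\le\min(|Z_1|,|Z_2|)\le|Z|/2. \tag{A.3}
$$

We construct a procedure for which $f_z\in\mathcal W_\mu$ for more than half of the points $z\in Z$. By Lemma A.2, this contradicts (A.3).

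*Step 2: Questions and certificates.* Let $X\subseteq Z$ be the current set of candidates. Call $A\in\mathcal E$ *open* if $z_A$ is not constant on $X$. Write $\ell_X$ for the load of the family of open sets. This quantity cannot increase as $X$ shrinks.

An *equality question* asks whether $z_A=a$. We list the answer "yes" first, with certificate $1$. The answer "no" has certificate $z_A-a$.

For $S\subseteq[n]$ with $1\le|S|\le s-1$, define

$$
\chi_S(z)=\prod_{c\notin S}\big(t-z_{S\cup\{c\}}\big).
$$

Since $Z$ is finite, we may fix $t\in\mathbb R$ so that, for each $S$, the value of $\chi_S$ at a point of $Z$ determines the multiset $\{z_{S\cup\{c\}}:c\notin S\}$. A *star question* asks for the value of $\chi_S$.

To obtain certificates for it, consider

$$
F(\xi;z)=\prod_{1\le|S'|\le s-1}\{\xi-\chi_{S'}(z)\}.
$$

For each $\xi$, this polynomial in $z$ is invariant under relabeling and has degree at most $s$ in every variable. It therefore lies in $\mathcal W_{sn^{s-2}}\subseteq\mathcal W_{2\mu}$. By Step 1, it is constant on $Z$. Hence the multiset of roots of $F(\cdot\,;z)$ is the same for all $z\in Z$.

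Let $\tau$ be a root of multiplicity $k$, and let $F_S$ be the same product with the factor for $S$ omitted. Then $\tau$ has multiplicity $k-1$ in $F_S(\cdot\,;z)$ if $\chi_S(z)=\tau$, and multiplicity $k$ otherwise. Thus, on $Z$,

$$
\partial_\xi^{\,k-1}F_S(\tau;z)\ne0\quad\Longleftrightarrow\quad\chi_S(z)=\tau.
$$

In this derivative, replace each coordinate that is not open by its constant value on $X$. The result is a certificate for the answer $\tau$. It involves only open coordinates, each with degree at most $s$, so it belongs to $\mathcal W_{s\ell_X}$.

*Step 3: The procedure.* Choose $\varepsilon\in\{1,2\}$ with $\mathbb P(\varepsilon=i)=|Z_i|/|Z|$. Independently, choose a uniform permutation $g$ of $[n]$. Set

$$
z_A=x^{(\varepsilon)}_{g(A)},\qquad Y_c=(\varepsilon,g(c)),\qquad Y_B=(Y_c)_{c\in B}.
$$

Then $z$ is uniform on $Z$, each $Y_c$ takes at most $2n$ values, and $z_A$ is a function of $Y_A$. The procedure asks only about $z$. In describing it, we condition all probabilities, entropies $\mathsf H$, and mutual informations $\mathsf I$ on the current event $\{z\in X\}$.

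To *clean*, ask equality questions for as long as there are an open set $A$ and a value $a$ with $\mathbb P(z_A=a)\ge1/L$, using such a pair each time. Here and below, choices are made by a fixed rule. Cleaning terminates because every answer shrinks $X$. Afterward,

$$
\mathsf H(z_A)\ge\log L=\lambda+\eta\qquad\text{for every open }A. \tag{A.4}
$$

The procedure maintains a set $R\subseteq[n]$, initially empty. It cleans once and then runs in rounds until no set is open. In each round it selects a set $S$, asks for $\chi_S$, and cleans.

Once $\chi_S$ is known, each $z_{S\cup\{c\}}$ has at most $n$ possible values. By (A.4), none of these coordinates is open after cleaning. Thus the round reveals all of them.

The set $S$ is selected as follows.

- **Case 1.** Some open $A$ satisfies $\mathsf I(z_A;Y_R)\ge\eta/2$. Take $S$ to be $A$ with one vertex removed, and leave $R$ unchanged.
- **Case 2.** No open set satisfies this inequality. Call $c\notin S$ *responsive to $S$* if $S\cup\{c\}$ is open and
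$$
\mathsf I\big(Y_c\,;\,Y_S,z_{S\cup\{c\}}\,\big|\,Y_R\big)\ge\frac{\eta}{2s}.
$$
Take a set $S$ with the largest number $q$ of responsive vertices. At the end of the round, replace $R$ by $R\cup S$.

We claim that in Case 2,

$$
\ell_X\le4sqn^{s-3}. \tag{A.5}
$$

Let $A$ be open and let $w\in A$. By (A.4), the failure of Case 1, and the bound $\mathsf H(Y_w)\le\lambda$, we have $\mathsf H(z_A\mid Y_R,Y_w)\ge\eta/2$. List $A\setminus\{w\}$ as $c_1,c_2,\dots$. Since $Y_A$ determines $z_A$, the chain rule gives

$$
\frac\eta2\le\sum_j\mathsf I\big(z_A;Y_{c_j}\,\big|\,Y_R,Y_w,Y_{c_1},\dots,Y_{c_{j-1}}\big)
\le\sum_j\mathsf I\big(Y_{c_j};Y_{A\setminus\{c_j\}},z_A\,\big|\,Y_R\big).
$$

Hence some $c\in A\setminus\{w\}$ is responsive to $A\setminus\{c\}$, and the latter set contains $w$.

For a nonempty $U\subseteq[n]\setminus\{w\}$, the number of sets $S'$ with $w\in S'\subseteq U\cup\{w\}$ and $|S'|\le s-1$ is at most

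$$
(|U|+1)^{s-2}\le2|U|n^{s-3}.
$$

Each has at most $q$ responsive vertices. The open sets therefore satisfy the hypothesis of Lemma A.1 with $b=2qn^{s-3}$, which proves (A.5).

The argument also shows that $q\ge1$. Every round thus reveals an open coordinate, and the procedure identifies $z$ within $|\mathcal E|$ rounds.

*Step 4: The load of the star questions.* At the start of a round, define

$$
\Phi_1=\mathsf H(Y_R),\qquad\Phi_2=\sum_{c=1}^n\mathsf H(Y_c\mid Y_R).
$$

Primes denote values at the end of the round, and $\mathbb E_X$ denotes expectation given the history at its start. If $\mathcal T$ is the list of answers received during the round, then

$$
\mathbb E_X\Phi_1'=\mathsf H(Y_{R'}\mid\mathcal T),\qquad
\mathbb E_X\Phi_2'=\sum_c\mathsf H(Y_c\mid Y_{R'},\mathcal T).
$$

Recall that $\mathcal T$ determines every $z_{S\cup\{c\}}$. In Case 1, it follows that

$$
\mathbb E_X\Phi_1'\le\Phi_1-\eta/2,\qquad\mathbb E_X\Phi_2'\le\Phi_2.
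$$

In Case 2, the definition of responsiveness and (A.5) give

$$
\mathbb E_X\Phi_1'\le\Phi_1+(s-1)\lambda,\qquad
\mathbb E_X\Phi_2'\le\Phi_2-\frac{q\eta}{2s}\le\Phi_2-\frac{\eta\,\ell_X}{8s^2n^{s-3}}.
$$

Consider the nonnegative potential

$$
\Psi=\frac{2\ell_X}{\eta}\,\Phi_1+\frac{16s^3n^{s-3}\lambda}{\eta^2}\,\Phi_2.
$$

Since $\ell_X$ cannot increase, Case 1 yields $\mathbb E_X\Psi'\le\Psi-\ell_X$. Case 2 yields

$$
\mathbb E_X\Psi'\le\Psi+\frac{2(s-1)\lambda\ell_X}{\eta}-\frac{2s\lambda\ell_X}{\eta}\le\Psi-\ell_X.
$$

Before the first round, $\Phi_1=0$ and $\Phi_2\le n\lambda$. Summing over rounds and taking unconditional expectations, we obtain

$$
\mathbb E\sum_{\text{rounds}}\ell_X\le16s^3n^{s-2}(\lambda/\eta)^2.
$$

By Markov's inequality, with probability at least $3/4$,

$$
\sum_{\text{rounds}}s\,\ell_X\le64s^4n^{s-2}(\lambda/\eta)^2. \tag{A.6}
$$

*Step 5: The load of the equality questions.* Fix $W\subseteq[n]$ with $|W|\ge2$. Let $\nu_W$ count the negative answers received so far to equality questions with $A\subseteq W$. Let $K$ be the number of distinct restrictions $(z_A)_{A\subseteq W}$ among the current candidates. Initially, $K\le2n^{|W|}$.

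We claim that $Ke^{\nu_W/L}$ is a supermartingale. An equality question with $A\subseteq W$ divides the restrictions into disjoint groups of sizes $K_{\rm yes}$ and $K_{\rm no}$. Its answer is "yes" with some probability $\rho\ge1/L$, and so

$$
\rho K_{\rm yes}+(1-\rho)e^{1/L}K_{\rm no}\le K_{\rm yes}+K_{\rm no}=K.
$$

Every other question leaves $\nu_W$ unchanged and cannot increase $K$. This proves the claim.

At termination, therefore, $\mathbb Ee^{\nu_W/L}\le2n^{|W|}$, and

$$
\mathbb P\big(\nu_W>4L|W|\log n\big)\le2n^{-3|W|}.
$$

The sum of these bounds over $W$ is at most $\sum_{j\ge2}2n^{-2j}<1/4$. Outside the corresponding events, the multiset $\mathcal N$ of sets that received negative answers satisfies the hypothesis of Lemma A.1 with $b=8L\log n$. Hence, with probability greater than $3/4$,

$$
\ell(\mathcal N)\le16sL\log n. \tag{A.7}
$$

The product of the equality certificates lies in $\mathcal W_{\ell(\mathcal N)}$.

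Both (A.6) and (A.7) hold with probability greater than $1/2$, and in that event $f_z\in\mathcal W_\mu$ by (A.2). Since $z$ is uniform on $Z$, Lemma A.2 contradicts (A.3). ∎

## B Proofs for Section 3.2

**Proof of Theorem 3.3.** To prove (a), note that all kernels are bounded because $|h|=3$. The central limit theorem for U-statistics (Hoeffding (1948)) therefore applies. For simple subgraphs $H$ and $H'$ with $r$ and $r'$ colors, the limiting covariance is

$$
rr'\Big\{\mathbb E\big[C(h_1,h_2,\dots,h_r;H)\,C(h_1,h_2',\dots,h_{r'}';H')\big]-\theta(H)\theta(H')\Big\},
$$

where the $h_j'$ are further independent hyperedges. Up to a factor that does not depend on the model, the expectation equals

$$
\sum_{c,c'}\sum_{\psi,\psi'}p_{\psi(A_c)\cup\psi'(A'_{c'})}\prod_{d\ne c}p_{\psi(A_d)}\prod_{d'\ne c'}p_{\psi'(A'_{d'})}. \tag{B.1}
$$

Give block $b$ its own phase $\phi_b$, and restrict the sums (2.1) and (B.1) to injections into the first $B$ blocks. A factor depends on $\phi_b$ only if it is indexed by a triple with one vertex in each class of block $b$.

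That block has $12+15+20=47$ pairs joining different classes, and a color that spans such a triple uses at least two of them. A simple subgraph therefore maps at most $23$ colors onto such triples. It follows that every term of (2.1) has degree at most $23$ in $\phi_b$, and every term of (B.1) has degree at most $23+23+1<60$.

Both restricted sums have period $2\pi/60$ in $\phi_b$, by cyclic shifts within block $b$. They are thus constant in each phase. Letting $B\to\infty$ and applying monotone convergence proves (a).

To prove (b), put $\gamma=1/\alpha$ and

$$
u_j=\frac{1+\cos(\phi+2\pi j/60)}{60},\qquad j=0,\dots,59.
$$

Then

$$
\mathbb E\widetilde T_3^{(m)}=\sum_j\sum_{b\ge1}\{1-(1-u_jw_b)^m\}.
$$

As in Karlin (1967), write $b=\lceil m^\gamma y\rceil$ and use dominated convergence, with dominating function $\min(1,y^{-\alpha})$. This gives

$$
m^{-\gamma}\,\mathbb E\widetilde T_3^{(m)}\longrightarrow
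\sum_j\int_0^\infty\Big(1-e^{-u_jy^{-\alpha}/\zeta(\alpha)}\Big)\,dy
=\frac{\Gamma(1-\gamma)}{\zeta(\alpha)^{\gamma}}\sum_ju_j^\gamma=:\Lambda_\alpha(\phi).
$$

The appearance indicators of two different hyperedges, with probabilities $p$ and $p'$, have covariance $(1-p-p')^m-(1-p)^m(1-p')^m\le0$. The variance of $\widetilde T_3^{(m)}$ is thus at most its mean, and convergence in probability follows.

The function $\Lambda_\alpha$ is clearly continuous. For monotonicity, a change of variables shows that, for some $c_\gamma>0$ and all $u\ge0$,

$$
u^\gamma=c_\gamma\int_0^\infty\log(1+u/t)\,t^{\gamma-1}\,dt.
$$

Applying (A.1) with $N=60$ and $y=-(1+t)$, we obtain

$$
\sum_j(60u_j)^\gamma=c_\gamma\int_0^\infty\log\left\{\frac{\mathsf C_{60}(1+t)-\cos60\phi}{2^{59}\,t^{60}}\right\}t^{\gamma-1}\,dt.
$$

For each $t>0$, the integrand is strictly increasing in $\phi\in[0,\pi/60]$. ∎

## C Proofs for Section 3.3

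**Proof of Proposition 3.4.** Take $k$ column vertices indexed by $[k]$, one row vertex for each even permutation $\sigma$ of $[k]$, and one further row vertex $*$. For a permutation $\rho$ of $[k]$, define

$$
P_\rho(\{\sigma,i\})=\frac{\sigma(i)}{D},\qquad P_\rho(\{*,i\})=\frac{\rho(i)}{D}.
$$

The normalizing constant $D$ does not depend on $\rho$.

If $\rho$ is even, the rows $*$ and $\rho$ have identical weights to every other vertex. If $\rho$ is odd, no two vertices have this property. Hence an even model is not isomorphic to an odd one.

For even $\tau$, the relabeling $i\mapsto\tau^{-1}(i)$, $\sigma\mapsto\sigma\tau$ carries $P_\rho$ to $P_{\rho\tau}$. An isomorphism invariant $f(P_\rho)$ therefore depends only on the sign of $\rho$. Its two values coincide if

$$
\sum_\rho\operatorname{sgn}(\rho)f(P_\rho)=0. \tag{C.1}
$$

Suppose that, for some numbers $y_1,\dots,y_k$, the quantity $f(P_\rho)$ is a fixed linear combination of products $\prod_iy_{\rho(i)}^{a_i}$ with integers $0\le a_i\le k-2$. The signed sum of one such product over $\rho$ is $\det(y_j^{a_i})$. Two of the $k$ exponents must coincide, so this determinant vanishes and (C.1) holds.

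By (2.1), every frequency of multiplicity at most $k-2$ has this form, with $y_j=j$. This proves (a).

For (b), first let the sample size be Poisson with mean $t$. The edges of the binarized graph are then independent. The probability of any isomorphism class has the required form, with $y_j=e^{-tj/D}$ and $a_i\le1$. The two models therefore give the same Poisson mixture for every $t>0$. Multiplying by $e^t$ and comparing coefficients of $t^m$ proves (b).

The bound on $\mu^*(n,2)$ follows by taking the largest $k$ with $k!/2+k+1\le n$. ∎
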